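# The Exact Cost of Stepsize Growth in the Adaptive Barzilai–Borwein Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Barzilai–Borwein method AdaBBNC of Li, Huang and Zhou has two curvature parameters $\tau,\theta$ and lets its stepsize grow by a factor $\sqrt{1+\rho_k}$ per iteration. We ask how much growth a given pair $(\tau,\theta)$ can tolerate on nonconvex problems, and show that one explicit exponent $\gamma(\tau,\theta)$ gives the answer. It equals $2$ when $\tau+\theta\le2$, exceeds $2$ when $\tau>2$, and grows linearly with $\tau$. For every $\tau$, the gradient mapping tends to zero on all problems if and only if $\sum\rho_k<\infty$. The constant in the $\mathcal O(\epsilon^{-2})$ complexity is then a power of the largest permitted stepsize, with sharp exponent $\gamma$. For $\rho_k\sim a/k$, the complexity has sharp exponent $4/(2-a\gamma)$ in $1/\epsilon$ if $a<2/\gamma$, and the gradients can tend to infinity if $a>2/\gamma$. All lower bounds hold in two variables, and the results also cover AdaPGNC. Finally, a small change in the stepsize formula lowers the exponent to $1$ at no extra cost.

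## 1 Introduction

We study the composite problem
$$\min_{x\in\mathbb R^n}F(x):=f(x)+g(x),$$
with $f$ smooth and possibly nonconvex and $g$ convex, and the proximal gradient iteration
$$x_{k+1}=\operatorname{prox}_{\alpha_kg}\big(x_k-\alpha_k\nabla f(x_k)\big).\tag{1}$$
Linesearch-free methods select $\alpha_k$ from the curvature observed on the last step. With $s_k=x_k-x_{k-1}$ and $y_k=\nabla f(x_k)-\nabla f(x_{k-1})$, three such observations are
$$L_k=\frac{\|y_k\|}{\|s_k\|},\qquad B_k=\frac{\langle y_k,s_k\rangle}{\|s_k\|^2},\qquad \ell_k=\frac{2\big(f(x_k)-f(x_{k-1})-\langle\nabla f(x_k),s_k\rangle\big)}{\|s_k\|^2}.$$
Here $1/B_k$ is the long Barzilai–Borwein (BB) stepsize [3].

For convex $f$, adaptive stepsizes may grow geometrically [4, 5, 6]. Less is known without convexity. The auto-conditioned methods [8, 9] never increase the stepsize. The method of [10] does, but it needs a weak convexity modulus and its nonconvex guarantee is asymptotic.

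Ye, Ma, Yang and Zhou [2] limit growth by the factors $q_k=\sqrt{1+\rho_{k-1}}$, where the *regulator* $\{\rho_k\}$ is nonnegative and summable, as in [7]. Their method AdaPGNC uses
$$\alpha_k=\begin{cases}\min\{q_k\alpha_{k-1},\,1/L_k\},&\ell_k\le0,\\ \min\{q_k\alpha_{k-1},\,1/(\sqrt2L_k),\,\sqrt{\alpha_{k-1}/(2\ell_k)}\},&\ell_k>0.\end{cases}\tag{2}$$
Li, Huang and Zhou [1] bring in the BB quotient to obtain longer steps. For $\tau\ge0$ and $\theta\in[0,1)$ they define
$$H_k=L_k^2+\frac{2+\tau}{2\alpha_{k-1}}\ell_k-\frac{\tau+\theta}{\alpha_{k-1}^2}+\frac{\tau B_k}{\alpha_{k-1}},$$
and their method AdaBBNC uses
$$\alpha_k=\begin{cases}\min\{q_k\alpha_{k-1},\,1/L_k\},&\ell_k\le0\text{ or }H_k\le0,\\ \min\{q_k\alpha_{k-1},\,1/\sqrt{H_k}\},&\text{otherwise}.\end{cases}\tag{3}$$

Both papers prove $\mathcal O(\epsilon^{-2})$ bounds containing the factor $\exp(3P/2)$, where $P=\sum\rho_k$. The analysis in [1] also requires
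$$\tau\le 2\theta/[\alpha_0L\exp(P/2)-2]_+,\tag{4}$$
where $L$ is the Lipschitz constant of $\nabla f$. For the regulator used in its experiments, (4) forces $\tau$ to be almost zero, although values up to $100$ perform well. Remark 3 of [1] leaves this gap open.

Condition (4) suggests that BB curvature and stepsize growth compete with each other. We therefore ask: *how much growth can AdaBBNC tolerate for given $(\tau,\theta)$, and what does that growth cost?*

Slow and divergent examples are known for other methods. Cartis, Gould and Toint [11] and Toint [12] prescribe a trajectory and interpolate it, a technique we also use. Varner and Patel [13] exhibit divergence when the gradient is only locally Lipschitz. Yang, Li, Fatkhullin and He [14] show that an exponential constant is unavoidable for untuned decaying stepsizes. We know of no lower bound that identifies the role of the parameters in (2) or (3).

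### 1.1 Our Contributions

Let $Q=\prod_{k\ge1}q_k$ and $M=Q\alpha_0L$, so that $M$ is the largest permitted stepsize in units of $1/L$. Define
$$\gamma(\tau,\theta)=\min\Big\{\gamma\ge2:\ (2+\tau)(r-1)+\theta\,\frac{(r-1)^2}{r}\le r^\gamma\ \text{ for all }r\ge1\Big\}.\tag{5}$$

We remove condition (4) entirely and prove that $\gamma$ is the sharp exponent of $M$ in the complexity (Theorems 1 and 2). We then show that summability of the regulator is necessary for convergence (Theorem 3). For the weaker goal of finding an $\epsilon$-stationary point, the threshold is $\rho_k\sim2/(\gamma k)$ (Corollary 1). The analysis also leads to a modified rule, AdaBBNC+, whose upper bound is below our lower bounds for both existing methods when $M$ is large.

**Table 1.** The factor multiplying $L\mathcal E_0\epsilon^{-2}$ in the complexity, for summable regulators and $\alpha_0L\ge1$. Here $\mathcal E_0$ is the initial Lyapunov value of [1, 2], and $\eta>0$ is arbitrary. Constants depending on $\tau,\theta,\eta$ are omitted. Earlier bounds are listed with $Q$ in place of the larger $\exp(P/2)$, as their proofs allow.

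| Method | Earlier bound | Worst regulator with product $Q$ | Any regulator with $\sup\rho_k$ small |
|---|---|---|---|
| AdaPGNC | $QM^2$ [2] | between $QM^{2-\eta}$ and $QM^2$ | between $M^{2-\eta}$ and $M^{2+\eta}$ |
| AdaBBNC | $QM^2$ under (4) [1] | between $QM^{\gamma-\eta}$ and $QM^\gamma$ | between $M^{\gamma-\eta}$ and $M^{\gamma+\eta}$ |
| AdaBBNC+ | none | at most $M$ | at most $M$ |

### 1.2 Notation and Organization

**Notation.** We write $c=2+\tau$, $Q_N=\prod_{k=1}^Nq_k$ and $[z]_+=\max\{z,0\}$, and set $1/0=+\infty$. Statements about AdaPGNC are read with $\tau=\theta=0$, so that $c=\gamma=2$. A regulator is any nonnegative sequence, and summability is assumed only where stated.

**Organization.** Section 2 rewrites the stepsize rules in scale-free form. Section 3 proves the upper bounds, Section 4 constructs matching examples, and Section 5 concludes.

## 2 Stepsize Rules and the Growth Exponent

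We work under the hypotheses of [1].

**Assumption 1.** The function $g$ is proper, closed and convex, $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, $F_*=\inf F>-\infty$, and $x_0\in\operatorname{dom}g$.

**Definition 1.** The gradient mapping at $x_k$ is $\mathcal G_k=(x_k-x_{k+1})/\alpha_k$, and $N_\epsilon$ is the first index with $\|\mathcal G_k\|\le\epsilon$. The *gap* and the *energy* are
$$\Delta_k=F(x_k)-F_*,\qquad e_k=\alpha_k\|\mathcal G_k\|^2.$$
We set $\mathcal E_0=\Delta_0+e_0/c$.

A method stops if $\mathcal G_k=0$. Until then, the following quantities are defined for $k\ge1$:
$$r_k=\frac{\alpha_{k-1}}{\alpha_k},\qquad\lambda_k=\alpha_{k-1}L_k,\qquad b_k=\alpha_{k-1}B_k,\qquad\mu_k=\alpha_{k-1}\ell_k,$$
$$w_k=1-2b_k+\lambda_k^2,\qquad d_k=b_k+\frac{\mu_k}2-1,\qquad\beta_k=cd_k+1-\theta.$$
Since $|b_k|\le\lambda_k$, we have $(1-b_k)^2\le w_k\le(1+\lambda_k)^2$. Direct substitution gives
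$$\alpha_{k-1}^2H_k=\beta_k+w_k,\qquad w_k+2d_k=\lambda_k^2+\mu_k-1.\tag{6}$$

Thus the choice $\alpha_k=1/\sqrt{H_k}$ solves $r^2=\beta_k+w_k$. Our modified rule solves $r^2=\beta_kr+w_k$ instead. It needs no additional oracle calls.

**Algorithm 1 (AdaBBNC+).** Given $x_0,\alpha_0,\tau,\theta$ and $\{\rho_k\}$, run (1) with
$$\alpha_k=\alpha_{k-1}\min\Big\{q_k,\ \frac{2}{\beta_k+\sqrt{\beta_k^2+4w_k}}\Big\},\qquad k\ge1.$$

The next example shows how a large $\tau$ can be exploited in rule (3).

**Example 1.** Take $\tau=6$, $\theta=0$, $g=0$, $x_0=0$ and $\alpha_0=1$. Let $f:\mathbb R\to\mathbb R$ satisfy
$$f'(0)=-1,\qquad f'(1)=1,\qquad f'(\tfrac12)=4,\qquad f(1)-1=f(\tfrac12)=f(0).$$
Then $x_1=1$, $\ell_1=0$ and $\alpha_1=1/2$. Next $x_2=1/2$, $\ell_2=8$ and $H_2=4$, so $\alpha_2=1/2$. The objective has returned to its initial value, and one halving of the stepsize has multiplied the energy by $8=2^3$.

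With a general reduction factor $r$ in place of $2$, this pattern multiplies the energy by
$$\psi(r)=c(r-1)+\theta(r-1)^2/r,$$
provided $\psi(r)>r$ (see Lemma 5). This is the function appearing in (5).

**Remark 1.** Let $h(\gamma)=\min_{r>1}r^\gamma/(r-1)=\gamma^\gamma/(\gamma-1)^{\gamma-1}$. This function is increasing and $h(2)=4$. Since $c(r-1)\le\psi(r)\le(c+\theta)(r-1)$, we get $\gamma=2$ if $\tau+\theta\le2$, and $\gamma>2$ if $\tau>2$. Whenever $\gamma>2$,
$$2+\tau\le\frac{\gamma^\gamma}{(\gamma-1)^{\gamma-1}}\le2+\tau+\theta.$$
Hence $\gamma/\tau\to\exp(-1)$ as $\tau\to\infty$. For parameters tested in [1], $\gamma(1,0.1)=2$ and $38<\gamma(100,0.1)<39$.

## 3 Convergence Analysis

Assumption 1 holds throughout this section. We first bound the total reduction of the stepsize,
$$D_N=\prod_{k=1}^N\max\{r_k,1\}.$$
In proofs about a single iteration we omit the index $k$ from the scale-free quantities.

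**Proposition 1.** For each of the three methods,
$$\alpha_k\ge\underline\alpha:=\min\{\alpha_0,\,1/(2cL)\},\qquad D_N\le\max\{1,\,2c\,Q_N\alpha_0L\}.$$

*Proof.* We show that $r>1$ implies $\alpha_k\ge1/(2cL)$. Suppose not. Then $z:=\alpha_{k-1}L<r/(2c)\le r/4$. Smoothness gives $\lambda,\mu\le z$ and $b+\mu/2\le z/2$. Therefore $\beta<r/4-1$ and $w<(1+r/4)^2$. As $r>1$, it follows that
$$\sqrt2\lambda<r,\qquad2\mu<r^2,\qquad\beta+w<r^2,\qquad\beta r+w<r^2.$$
So no curvature term attains the minimum defining $\alpha_k$. Hence $\alpha_k=q_k\alpha_{k-1}$, which contradicts $r>1$.

The bound on $\alpha_k$ follows by induction. If $k\le N$ is the last index with $r_k>1$, then $1/(2cL)\le\alpha_k\le\alpha_0Q_N/D_N$. If there is no such index, then $D_N=1$. ∎

The next lemma restates the computation behind [2, Lemma 4] and [1, Lemmas 1 and 2]. Its inequality $\|\mathcal G_k\|\le\|\xi_k\|$ is [5, Lemma 12].

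**Lemma 1.** For arbitrary positive stepsizes,
$$\Delta_k\le\Delta_{k-1}+d_ke_{k-1},\qquad e_k\le w_ke_{k-1}/r_k.$$

*Proof.* The vector $v_k=\mathcal G_{k-1}-\nabla f(x_{k-1})$ lies in $\partial g(x_k)$. Put $\xi_k=\nabla f(x_k)+v_k=\mathcal G_{k-1}+y_k$. The subgradient inequality and the definition of $\ell_k$ give
$$\Delta_k-\Delta_{k-1}\le\langle\xi_k,s_k\rangle+\tfrac12\ell_k\|s_k\|^2=d_ke_{k-1}.$$
Monotonicity of $\partial g$ between $x_k$ and $x_{k+1}$ gives $\langle\mathcal G_k-\xi_k,\mathcal G_k\rangle\le0$. Thus $\|\mathcal G_k\|^2\le\|\xi_k\|^2=w_k\|\mathcal G_{k-1}\|^2$. ∎

**Lemma 2.** At each iteration of AdaBBNC or AdaPGNC, at least one of the following holds:

- (a) $w+cd\le r^2-1+\theta$;
- (b) $0<d\le r-1$ and $w+2d\le r^2-1$.

If $r<1$, then (a) holds and $w\le(c+1)^2$.

*Proof.* Suppose $\mu>0$. Rule (3) gives $\beta+w\le r^2$, including when $H_k\le0$. Rule (2) gives $\lambda^2+\mu\le r^2$. In both cases (6) yields (a).

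Suppose $\mu\le0$. Then $\lambda\le r$, so $w+2d\le r^2-1$ and $d\le b-1\le r-1$. This gives (a) if $d\le0$, and (b) otherwise.

Now let $r<1$, which excludes (b). If $\mu\le0$, then $w\le(1+\lambda)^2\le4$. If $\mu>0$, then $d>b-1\ge-\sqrt w$, so (a) implies $w-c\sqrt w<1$ and hence $\sqrt w<c+1$. ∎

The Lyapunov functions of [1, 2] are linear in the gap and the energy. To reach the sharp exponent we use a maximum of two linear functions.

**Definition 2.** Let
$$W(\Delta,e)=\max\{c\Delta+\theta e,\ (c-1+\theta)\Delta+e\}=c\Delta+\theta\min\{e,\Delta\}+[e-\Delta]_+.$$
Set $W_k=W(\Delta_k,e_k)$, $U_k=c\Delta_k+e_k$ and $V_k=c\Delta_k+\theta e_k$.

Note that $\max\{V_k,e_k\}\le W_k\le U_k$, that $U_k-V_k=(1-\theta)e_k$, and that $U_0=c\mathcal E_0$.

**Lemma 3.** Consider AdaBBNC or AdaPGNC. If $r_k\ge1$, then
$$W_k\le r_k^\gamma W_{k-1},\qquad U_k\le V_{k-1}+\tfrac c2(r_k^2-1)e_{k-1}.\tag{7}$$
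If $r_k<1$, then
$$U_k\le V_{k-1}/r_k,\qquad U_k\le V_{k-1}+(c+1)^2(1/r_k-1)e_{k-1}.\tag{8}$$

*Proof.* Write $\Delta=\Delta_{k-1}$ and $e=e_{k-1}$. By Lemma 1,
$$\Delta+de\ge0,\qquad U_k\le c(\Delta+de)+we/r.$$
If $r<1$, Lemma 2 gives $c(\Delta+de)+we\le V_{k-1}$ and $w\le(c+1)^2$. Both parts of (8) follow.

Let $r\ge1$. In case (b) we have $w+cd\le r^2-1+\tau(r-1)\le\frac c2(r^2-1)$. Thus $w+cd\le\theta+\frac c2(r^2-1)$ in both cases, which proves the second part of (7).

For the first part, put $\Psi(d,w)=W(\Delta+de,\,we/r)$. This function is convex and nondecreasing in $w$, and $W_k\le\Psi(d_k,w_k)$. Any pair satisfying (a), $w\ge0$ and $\Delta+de\ge0$ obeys
$$\Psi(d,w)\le c(\Delta+de)+we\le V_{k-1}+(r^2-1)e\le r^2W_{k-1}.\tag{9}$$
This settles case (a), because $\gamma\ge2$.

In case (b), monotonicity and convexity give
$$\Psi(d,w)\le\Psi(d,\,r^2-1-2d)\le\max\big\{\Psi(0,r^2-1),\ \Psi(r-1,(r-1)^2)\big\}.$$
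The first entry is covered by (9). In the second, the energy argument $(r-1)^2e/r$ is at most the gap argument $\Delta+(r-1)e$, so the entry equals $c\Delta+\psi(r)e$. Split $e=\min\{e,\Delta\}+[e-\Delta]_+$. Using $\psi(r)\le c(r-1)+\theta r$ on the first part and (5) on the second, we obtain
$$c\Delta+\psi(r)e\le r\big(c\Delta+\theta\min\{e,\Delta\}\big)+r^\gamma[e-\Delta]_+\le r^\gamma W_{k-1}.\qquad∎$$

**Theorem 1.** Let $\tau\ge0$, $\theta\in[0,1)$ and the regulator be arbitrary, and put $\Sigma_N=\sum_{k<N}e_k$.

(i) AdaBBNC and AdaPGNC satisfy
$$\Sigma_N\le\frac{c^2}{2(1-\theta)}\,Q_ND_N^\gamma\,\mathcal E_0.$$

(ii) For $\eta\in(0,1]$ and $\delta=\eta(1-\theta)/(4c(c+1)^2)$, they also satisfy
$$\Sigma_N\le\frac{4c^2}{\eta(1-\theta)}\Big(\prod_{k\le N:\ q_k>1+\delta}q_k\Big)D_N^{\gamma+\eta}\,\mathcal E_0.$$

(iii) AdaBBNC+ satisfies
$$\Sigma_N\le\frac{c}{1-\theta}\,D_N\,\mathcal E_0.$$

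In particular, if $\sum\rho_k<\infty$, then all three methods have $\mathcal G_k\to0$ and $N_\epsilon\le\Sigma_\infty/(\underline\alpha\epsilon^2)<\infty$. Together with Proposition 1, this gives the upper bounds in Table 1.

*Proof.* (i) Let $m_k=r_k^\gamma$ if $r_k\ge1$, and $m_k=1/r_k\le q_k$ otherwise. Put $\Pi_k=m_1\cdots m_k\le Q_kD_k^\gamma$, with $\Pi_0=1$. Lemma 3 gives $W_k\le\Pi_kU_0$ and
$$U_k-U_{k-1}+(1-\theta)e_{k-1}=U_k-V_{k-1}\le\tfrac c2(m_k-1)W_{k-1}\le\tfrac c2(\Pi_k-\Pi_{k-1})U_0.$$
Summing, and using $U_N\ge0$ and $c\ge2$, yields $(1-\theta)\Sigma_N\le\frac c2\Pi_NU_0$.

(ii) Put $\sigma=\eta/c$ and $\Phi_k=W_k+\sigma U_k$. Let
$$Y=W_{k-1}+\sigma V_{k-1}=\Phi_{k-1}-\sigma(1-\theta)e_{k-1}.$$
If $r_k\ge1$, then $r_k^\gamma+\frac\eta2(r_k^2-1)\le r_k^\gamma(1+\eta\ln r_k)\le r_k^{\gamma+\eta}$. Hence (7) gives $\Phi_k\le r_k^{\gamma+\eta}Y$.

If $r_k<1$, we use $\Phi_k\le(1+\sigma)U_k$ and $(1+\sigma)V_{k-1}\le Y$. The first part of (8) gives $\Phi_k\le q_kY$. When $q_k\le1+\delta$, the second part gives
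$$\Phi_k\le Y+2(c+1)^2\delta e_{k-1}=Y+\tfrac\sigma2(1-\theta)e_{k-1}.$$

In every case,
$$\Phi_k\le m_k'\Phi_{k-1}-\tfrac\sigma2(1-\theta)e_{k-1}.$$
Here $m_k'=r_k^{\gamma+\eta}$ if $r_k\ge1$, $m_k'=q_k$ if $r_k<1$ and $q_k>1+\delta$, and $m_k'=1$ otherwise. Since $m_k'\ge1$, induction gives $\Phi_N+\frac\sigma2(1-\theta)\Sigma_N\le\Phi_0\prod_{k\le N}m_k'$. Finally, $\Phi_0\le2c\mathcal E_0$.

(iii) Algorithm 1 ensures $\beta_k+w_k/r_k\le r_k$. By Lemma 1,
$$U_k\le c\Delta_{k-1}+(r_k-1+\theta)e_{k-1}\le\max\{r_k,1\}\,U_{k-1}-(1-\theta)e_{k-1}.$$
The same induction gives $(1-\theta)\Sigma_N\le D_NU_0$. ∎

## 4 Worst-Case Examples

In this section $g=0$, the dimension is two, and the method is AdaBBNC or AdaPGNC. We prescribe values $f_k$ and gradients $p_k$ along a trajectory, and then fit a function to them.

### 4.1 Building Blocks

Fix $\phi\in(0,\pi/4)$, and put $u_\pm=(\pm\cos\phi,\sin\phi)$ and $\chi=\cos2\phi$. A *zigzag* is a finite or infinite sequence $(x_k,f_k,p_k,\alpha_k)$ in which $x_{k+1}=x_k-\alpha_kp_k$ and each $-p_k$ is a positive multiple of $u_+$ or $u_-$. The curvature quantities are computed from these data, and $e_k=\alpha_k\|p_k\|^2$.

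We use the following extension theorem [15, Theorem 3.4]. Suppose that for all $i,j$,
$$f_j\le f_i+\tfrac12\langle p_i+p_j,x_j-x_i\rangle+\tfrac L4\|x_j-x_i\|^2-\tfrac1{4L}\|p_j-p_i\|^2.\tag{10}$$
Let $m(x)=\inf_k\{f_k+\langle p_k,x-x_k\rangle+\frac L2\|x-x_k\|^2\}$, and let $\operatorname{conv}$ denote the convex envelope. Then
$$f=\operatorname{conv}\big(m+\tfrac L2\|\cdot\|^2\big)-\tfrac L2\|\cdot\|^2$$
is $L$-smooth, with $f(x_k)=f_k$ and $\nabla f(x_k)=p_k$. (For finite data, interpolation with a controlled infimum also appears in [16].)

**Lemma 4.** Let $K=L\sin^2\phi/8$. If a zigzag satisfies $L_k,|\ell_k|\le K$ and $\|p_k\|^2\le2Lf_k$ for all $k$, then it is interpolated by an $L$-smooth function $f\ge0$.

*Proof.* For $i<j$ put $T=\sum_{i<k\le j}\|s_k\|$. Comparing second coordinates gives $T\sin\phi\le\|x_j-x_i\|$. Let $\bar p=(p_i+p_j)/2$. Then $\|p_j-p_i\|\le KT$, and $\|p_k-\bar p\|\le KT/2$ for $i\le k\le j$. Consequently
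$$|f_j-f_i-\langle\bar p,x_j-x_i\rangle|=\Big|\sum_{i<k\le j}\Big(\langle p_k-\bar p,s_k\rangle+\tfrac12\ell_k\|s_k\|^2\Big)\Big|\le KT^2.$$
Since $KT^2+K^2T^2/(4L)\le2KT^2\le\frac L4\|x_j-x_i\|^2$, condition (10) holds in both orders. The last hypothesis gives $m\ge0$. So the convex envelope dominates $\frac L2\|\cdot\|^2$, and $f\ge0$. ∎

A *move* extends a zigzag by one point. It specifies the direction of $p_k$, the ratio $t=\|p_k\|/\|p_{k-1}\|>0$, and a number $d$, and sets $f_k=f_{k-1}+de_{k-1}$. Then $d_k=d$ and $w_k=t^2$. The method determines $r_k$, and $e_k=t^2e_{k-1}/r_k$. We use three kinds of move.

**Affine move.** Keep the direction and take $t=1$, $d=-1$. Then $L_k=\ell_k=0$, so the stepsize and the energy are multiplied by $q_k$.

**Turn with ratio $t$.** Switch the direction and take $d=\chi t$. Since $\langle u_+,u_-\rangle=-\chi$, we get $b=1+\chi t$ and $\mu=0$. Hence $r_k=\lambda=\sqrt{1+2\chi t+t^2}$.

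**Straight move $S(t,r)$, for $r\ge1/q_k$.** Keep the direction, so that $\lambda=|1-t|$ and $\mu=2(d+t)$.

- For AdaBBNC take $cd=r^2-1+\theta-t^2$. By (6), $r_k=r$ provided $d+t>0$.
- For AdaPGNC take $2d=r^2/2-2t$. Then $\mu=r^2/2$, and $r_k=r$ provided $\sqrt2|1-t|\le r$.

For both methods,
$$cd\ge r^2/2-1-t^2.\tag{11}$$

For AdaBBNC we have $c(d+t)=r^2-1+\theta+t(c-t)$. So both provisos hold whenever $t=1$, and also for the moves in the following table. There $\alpha$ and $e$ are the values before the move, and the last column follows from (11).

| Name | Move | New stepsize | New energy | Change in $cf$ |
|---|---|---|---|---|
| coast | $S(1,r)$, $1/q_k\le r\le1$ | $\alpha/r$ | $e/r$ | $\ge-2e$ |
| doubling | $S(\sqrt2,1)$ | $\alpha$ | $2e$ | $\ge-3e$ |
| brake | $S(t,4)$, $0<t\le1$ | $\alpha/4$ | $t^2e/4$ | $\ge6e$ |

A run of doublings that ends with energy $e$ lowers $cf$ by at most $3e$ in total.

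**Lemma 5 (Amplifying cycle).** For each $\gamma'\in(0,\gamma)$ there exist $\phi$, $\nu\in(0,1/c]$, $R>1$, $Z\ge R^{\gamma'}$ and a finite list of moves with the following properties.

1. Every move has $r\ge1$, so the list is valid for every regulator.
2. The list divides the stepsize by $R$ and multiplies the energy by $Z$.
3. If $f\ge\nu e$ at the start, then $f\ge\nu e$ after each move.

*Proof.* Let $f_0,e_0$ denote the starting values.

*Case $\gamma=2$.* Take any $\phi$, take $\nu=1/c$, and let $R=2^j\ge8$ be so large that $Z:=R^2/16\ge R^{\gamma'}$. Apply $S(1,R)$ and then $3j-4$ doublings. The energy falls to $e_0/R$ and then rises to $Ze_0$. By (11), after each move
$$cf\ge(R^2/2-2-3Z)e_0\ge Ze_0\ge e.$$

*Case $\gamma>2$.* The method is AdaBBNC, and we may assume $\gamma'>2$. By (5) there is $r_*>1$ with $\psi(r_*)>r_*^{\gamma'}$. Put $t=r_*-1$ and
$$R=\sqrt{1+2\chi t+t^2},\qquad Z=\frac{c\chi t+\theta t^2/R+c\nu}{1+c\nu}.$$
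As $(\phi,\nu)\to(0,0)$, we have $(R,Z)\to(r_*,\psi(r_*))$. Fix $\phi$ and $\nu\le\min\{\chi,1/c\}$ with $Z>R^{\gamma'}>R$.

First apply a turn with ratio $t$. It divides the stepsize by $R$ and gives
$$f_1=f_0+\chi te_0,\qquad e_1=t^2e_0/R\le te_0.$$
Hence $f_1\ge\nu e_1$.

Next apply $S(t',1)$ with $t'=\sqrt{ZR}/t$. Its value change is $c(f_2-f_1)=\theta e_1-Ze_0$. By the definition of $Z$,
$$f_2=f_0+\nu(Z-1)e_0\ge\nu Ze_0.$$
The proviso $d+t'>0$ holds because
$$-de_1=f_1-f_2<te_0<te_0\sqrt{Z/R}=t'e_1.$$
So the stepsize is unchanged and $e_2=Ze_0$. ∎

Fix such a cycle. The numbers $\lambda$ and $|\mu|$ are bounded over its moves and over all coasts, doublings and brakes. Choose $A=A(\tau,\theta,\gamma')\ge1/\nu$ such that they are all at most $A\sin^2\phi/8$. Lemma 4 then applies to any zigzag built from these moves and affine moves, provided that:

- **(Z1)** every move that is not affine starts from a stepsize at least $A/L$;
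- **(Z2)** $\|p_k\|^2\le2Lf_k$ at every point.

Condition (Z2) is automatic wherever $\alpha_k\ge A/L$ and $f_k\ge\nu e_k$. By induction, the method applied to the interpolating function reproduces the zigzag.

### 4.2 Summable Regulators

**Theorem 2.** For each $\gamma'\in(0,\gamma)$ there is $C=C(\tau,\theta,\gamma')$ with the following property. Let $\{\rho_k\}$ be any summable regulator, and let $\alpha_0,L,E>0$ satisfy $M=Q\alpha_0L\ge C$. For every sufficiently small $\epsilon$, there are an $L$-smooth $f:\mathbb R^2\to[0,\infty)$ and a starting point such that $\mathcal E_0\le E$ and
$$N_\epsilon\ge\frac{M^{\gamma'}}{C}\cdot\frac{LE}{\epsilon^2}.$$
If $\alpha_0L\ge1$ and $\rho_k=0$ for all $k\ge1$, the right side may be multiplied by $Q$.

*Proof.* Assume $M\ge16A$. Put $\omega=1$ for the first assertion and $\omega=Q$ for the second.

*Step 1: growth.* We first reach a point with
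$$\alpha\ge M/(4L),\qquad e\ge\omega E/16,\qquad f\ge\nu e.\tag{12}$$

For the first assertion, choose $n\ge1$ with $Q_n\ge Q/2$, and let $m=\lceil\log_2n\rceil$. Start with $f_0=E/2$, and make $n$ affine moves followed by $m$ doublings. Scale $p_0$ so that the final energy is $E/16$. The affine moves lower $f$ by at most $n2^{-m}E/16\le E/16$, and the doublings lower it by at most $3E/32$. Thus $f\ge e$ throughout, and (12) holds. Condition (Z2) holds at the end of the affine run. It therefore holds along the whole run, where $p_k$ is constant and $f_k$ decreases.

For the second assertion, start with $e_0=E/3$ and $f_0=2E/3$. One affine move gives $f_1=E/3$, $e_1=QE/3$ and $\alpha_1=M/L$. Here $\|p_0\|^2=\|p_1\|^2\le LE/3$, so (Z2) holds. A brake with $t=1$ now gives (12).

In both cases $\mathcal E_0\le f_0+e_0/c\le E$, because the interpolant will be nonnegative.

*Step 2: amplification.* Repeat the cycle $J\ge0$ times, until the stepsize lies in $[4A/L,\,4AR/L)$. Then $R^J>M/(16AR)$, so the energy is now
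$$e_*\ge\frac{\omega E}{16}\Big(\frac M{16AR}\Big)^{\gamma'}.$$

*Step 3: slow descent.* Nothing so far depends on $\epsilon$. Suppose that $2\epsilon$ is smaller than every gradient norm used so far. Apply the brake that makes the gradient norm $2\epsilon$. Afterwards $cf\ge6e_*$, the stepsize lies in $[A/L,\,AR/L)$, and the energy $e'$ satisfies
$$e'\le\min\{e_*/4,\ 4AR\epsilon^2/L\}.$$
Make $\lceil e_*/e'\rceil$ coasts with $r=1$. They lower $cf$ by at most $4e_*$, so $f\ge\nu e$ persists.

Conditions (Z1) and (Z2) hold throughout, and every gradient norm exceeds $\epsilon$. Hence $N_\epsilon\ge e_*/e'\ge Le_*/(4AR\epsilon^2)$. ∎

**Remark 2.** The experiments in [1] use $\rho_k=100\ln^4(k+1)/(k+1)^{1.1}$ for $k\ge1$, and an integral comparison gives $\ln Q>10^8$. Theorem 2 shows that no analysis can remove the dependence on this number. The theorem concerns worst-case functions and small $\epsilon$, so it is consistent with the good performance reported there.

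### 4.3 Nonsummable Regulators

**Theorem 3.** Let $\sum\rho_k=\infty$ and $\alpha_0>0$.

(i) There are a function $f:\mathbb R^2\to[0,\infty)$ with globally Lipschitz gradient and a starting point such that $f(x_k)\to\infty$ and $\limsup\|\nabla f(x_k)\|=\infty$.

(ii) If $\liminf k\rho_k\ge a>0$ and $\kappa<a\gamma/2$, then $f$ can be chosen so that also $k^{1-\kappa}\|\nabla f(x_k)\|^2\to\infty$.

*Proof.* Fix a cycle from Lemma 5 and an integer $J\ge1$. Put $\Lambda=4R^J$ and $E_j=Z^{Jj}$. We build an infinite zigzag in episodes. Episode $j$ starts at an index $k_j$ with stepsize $\alpha_0$, energy $E_j$ and $f\ge\nu E_j$. Initially $k_0=0$ and $f_0=e_0=1$. An episode has four parts.

1. Run the cycle $J$ times. The energy becomes $E_{j+1}$.
2. Brake with a ratio $t$ chosen below. The stepsize becomes $\alpha_0/\Lambda$, and $cf\ge6E_{j+1}$.
3. Coast with $r=1/q_k$ until the stepsize returns to $\alpha_0$, adjusting the last $r$ to reach it exactly. The number $n_j\ge1$ of coasts is finite because $Q=\infty$, and it does not depend on $t$.
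4. Make $m_j=\lceil\log_2n_j\rceil$ doublings.

Choose $t^2=4\cdot2^{-m_j}/\Lambda\le1$. The energy is then $2^{-m_j}E_{j+1}/\Lambda$ after part 2, $2^{-m_j}E_{j+1}$ after part 3, and $E_{j+1}$ after part 4. Parts 3 and 4 lower $cf$ by at most $2E_{j+1}$ and $3E_{j+1}$, respectively. Thus $cf\ge E_{j+1}\ge e$ during these parts, and the next episode can start.

All stepsizes lie in $[\alpha_0/\Lambda,\alpha_0]$, so (Z1) and (Z2) hold with $L=A\Lambda/\alpha_0$. Since the cycle is a fixed finite list, there is $\zeta>0$, independent of $j$, such that throughout episode $j$
$$f_k\ge\zeta E_j,\qquad\|p_k\|^2\ge\zeta E_j/n_j.\tag{13}$$
Also $\|p_{k_j}\|^2=E_j/\alpha_0\to\infty$. This proves (i).

For (ii), choose $a'\in(0,a)$ and $\gamma'\in(0,\gamma)$ with $a'\gamma'/2>\kappa$, and use the cycle for $\gamma'$. For large $k$ we have $q_k\ge(k/(k-1))^{a'/2}$. So if part 3 starts at a large index $k$, it ends by index $\lceil\Lambda^{2/a'}k\rceil$. The other parts take $\mathcal O(\log k)$ moves. With $\Gamma=2\Lambda^{2/a'}$, it follows that $k_{j+1}\le\Gamma k_j$ for large $j$, and hence $k_j=\mathcal O(\Gamma^j)$.

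Now $E_j=\Gamma^{\kappa'j}$, where $\kappa'=J\ln Z/\ln\Gamma$. As $J\to\infty$,
$$\kappa'\to\frac{a'}2\cdot\frac{\ln Z}{\ln R}\ge\frac{a'\gamma'}2>\kappa.$$
Fix $J$ with $\kappa'>\kappa$. For large $j$ and $k_j\le k\le k_{j+1}$, we have $E_j=\Omega(k^{\kappa'})$ and $n_j\le k_{j+1}\le\Gamma k$. By (13), $\|p_k\|^2=\Omega(k^{\kappa'-1})$. ∎

**Corollary 1.** Consider AdaBBNC with any $\tau\ge0$ and $\theta\in[0,1)$, or AdaPGNC.

(i) The gradient mapping tends to zero on every problem satisfying Assumption 1 if and only if $\sum\rho_k<\infty$.

(ii) If $k\rho_k\to a\in(0,2/\gamma)$, then
$$\sup_{\text{problems}}\ \limsup_{\epsilon\to0}\frac{\ln(1+N_\epsilon)}{\ln(1/\epsilon)}=\frac4{2-a\gamma}.$$

(iii) If $\liminf k\rho_k>2/\gamma$, then $\|\nabla f(x_k)\|\to\infty$ on some problem in two variables with $g=0$. This includes every constant regulator $\rho_k\equiv\rho>0$.

*Proof.* Part (i) combines Theorem 1 with Theorem 3(i). Part (iii) is Theorem 3(ii) with $\kappa=1$.

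In (ii), $Q_N=N^{a/2+o(1)}$, and for each $\delta>0$ only finitely many $q_k$ exceed $1+\delta$. Proposition 1 and Theorem 1(ii), with $\eta$ arbitrarily small, give
$$\min_{k<N}\|\mathcal G_k\|^2\le N^{a\gamma/2-1+o(1)}.$$
This is the upper bound. For each $\kappa<a\gamma/2$, Theorem 3(ii) supplies a problem on which no $\nabla f(x_k)$ vanishes and $N_\epsilon=\Omega(\epsilon^{-2/(1-\kappa)})$. This is the lower bound. ∎

**Remark 3.** If $k\rho_k\to a<2$, the same argument with Theorem 1(iii) shows that AdaBBNC+ has $N_\epsilon\le\epsilon^{-4/(2-a)-o(1)}$ for every $\tau$. For example, $\rho_k=1.5/(k+1)$ can drive the gradients of AdaPGNC and of every version of AdaBBNC to infinity, while AdaBBNC+ always finds an $\epsilon$-stationary point.

## 5 Conclusion

The BB parameter $\tau$ does not affect whether AdaBBNC converges under a summable regulator. Together with $\theta$, it determines the exponent $\gamma$, which governs both the cost of stepsize growth and the rate of growth at which the method fails. Taking $\tau\le2-\theta$ leaves this exponent at the value $2$ of AdaPGNC, while taking $\tau>2$ raises it. AdaBBNC+ reduces the factor $QM^\gamma$ to $M$ for all parameters.

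Our bounds identify the exponents but leave factors $M^{o(1)}$ undetermined. They also do not decide whether $\epsilon$-stationary points are always found in the borderline case $k\rho_k\to2/\gamma$. We have not tested AdaBBNC+ numerically.
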